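# The Memory Cost of On-Line Perturbation Analysis in a Stochastic Hybrid System with Delays

Claude

*Autonomous unpublished manuscript*

Infinitesimal Perturbation Analysis (IPA) of Stochastic Hybrid Systems (SHS) attaches a sensitivity variable to every pending induced event. We construct an example in which storage of this order cannot be given up without a slower rate of convergence. It is a scalar switched system with $P$ delayed commands in flight and mean-square stable sensitivities. An estimator watches $n$ independent runs at one nominal parameter value. The joint law of the delivery orders is unknown, with density at most 2 relative to the uniform law. We assume that $P$ and the number $L$ of delivery rounds per run are $n^{o(1)}$, that $P$ and $L/\log n$ tend to infinity, and that at least $(\log n)^3$ bits of memory are available. With a sufficiently large constant number of bits per pending command, the minimax root-mean-square error of the gradient is $n^{-1/2+o(1)}$. With $o(P)$ bits it is $n^{-\gamma+o(1)}$, where

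$$\gamma=\min\{1/2,\;1/s-1/2\},\qquad p^s+q^s=1,$$

and $p,q$ are two gains of the system. The exponent $\gamma$ can be arbitrarily small, and the lower bound covers biased and randomized estimators. When $p+q>1$, we also determine the exponential rate at which the variance of the best unbiased estimator with sublinear memory grows with the horizon.

**Keywords:** Stochastic Hybrid System, Perturbation Analysis, Induced Events, Memory Lower Bounds

## 1. Introduction

Infinitesimal Perturbation Analysis (IPA) estimates the gradient of a performance metric by propagating derivatives along an observed sample path. Three properties make it attractive for the control of Stochastic Hybrid Systems (SHS). The system is observed at a single parameter value, the law of the disturbances need not be known, and the computation can often be done on line with a few accumulators [5, 6, 17].

Delays enter this theory as *induced events*. These were studied by Wardi and Riley [19] and given a general form by Cassandras, Wardi, Panayiotou and Yao [6], who add a timer and its derivative for each triggering event. Timeout control is a related application [10]. In the switched system used in [6] to illustrate the method, at most one command is pending, so the third property survives. When delays are long compared with the time between commands, many timers run at once and the storage grows with their number. One may hope that a better estimator avoids this growth, perhaps by accepting some bias in exchange for simplicity, as proposed in [18].

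Similar questions have been studied in automatic differentiation. Randomized compression gives unbiased derivatives with little memory [15], and optimality is known within a class of low-rank approximations [2]. Sampling paths of the computation, an idea going back to von Neumann and Ulam [8], can have variance exponential in the depth [12]. These results concern particular families of estimators. Lower bounds for all memory-limited algorithms are known for parity learning [13], linear regression [14] and correlation detection [7], and communication constraints are known to change nonparametric rates [20]; see [3] for a survey. We know of no such bound for perturbation analysis of hybrid systems.

In this paper, we give one with an exact exponent. We take the switched system of [6, Section 3] and allow $P$ commands to be in flight and to arrive out of order. The system has gains $0<q<p$ with $p^2+q^2<1$, and $s\in(0,2)$ is defined by

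$$p^s+q^s=1. \tag{1}$$

The estimator observes $n$ runs at one parameter value. We assume that the unknown law of the delays has a bounded density (Assumption A1), that the system is large but of size $n^{o(1)}$ (Assumption A2), and that at least $(\log n)^3$ bits are available. Then a constant number of bits per command gives error $n^{-1/2+o(1)}$. If $p+q>1$, the best error with $o(P)$ bits is

$$n^{-(1/s-1/2)+o(1)}.$$

For $p=3/4$ and $q=1/2$ this exponent is about $0.16$. It is already attained with $O(\log^2 n)$ bits, so further memory does not improve it until the memory is proportional to $P$. The three properties above therefore cannot all be extended, at the usual rate, to general systems with induced events.

The exponent has a simple informal explanation. The IPA derivative is a signed sum over chains of induced events. About $t^{-s}$ types of chain have weight above $t$, and the remaining ones contribute about $t^{1-s/2}$ in root mean square. IPA follows all chains in every run. An estimator with little memory can in effect follow only one, which forces $t^{-s}\approx n$. The main work is to prove that no other use of the memory does better.

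Section 2 defines the estimators. Section 3 describes the system and derives its IPA equations. Section 4 proves the lower bounds and constructs estimators that attain them.

## 2. A Framework for Gradient Estimation with Limited Memory

Consider an SHS with sample cost $\mathcal L(\theta)$, operated at $\theta=\theta_0$. A run consists of $L$ rounds, and round $j$ reveals a random element $\pi_j$ of a finite set. Let $U$ be the law under which $\pi_1,\dots,\pi_L$ are independent and uniform. Unless another law is indicated, $E$ and the $L^m$ norms $\|\cdot\|_m$ refer to $U$.

**Assumption A1:** *The runs are independent and have a common unknown law $\nu$, which does not depend on $\theta$ and satisfies $\nu\le 2U$.*

Suppose that the IPA derivative $G=\mathcal L'(\theta_0)$ exists on every sample path. The sample space is finite, so the derivative of $J(\theta)=E_\nu\mathcal L(\theta)$ at $\theta_0$ is $E_\nu G$. Thus IPA is unbiased for every $\nu$.

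An *$S$-bit estimator* observes the events of $n$ runs in order and retains at most $S$ bits from one event to the next. It knows the system, has a clock and a random seed, and may perform arbitrary computations at each event. It does not act on the system. The minimax error is

$$\mathcal R(n,S)=\inf_{\hat G}\ \sup_{\nu\le 2U}\ \big(E_\nu[(\hat G-E_\nu G)^2]\big)^{1/2},$$

where the infimum is over $S$-bit estimators.

Fix the seed and the earlier runs, and let $M_j$ be the memory at the end of round $j$ of the current run. Then $M_j\in\{0,1\}^S$ is a function of $M_1,\dots,M_{j-1}$ and $\pi_j$. We call any rule of this form a *protocol* and write $\mathcal M=(M_1,\dots,M_L)$. Our lower bounds use only this structure. They therefore hold even if the estimator can consult all of its earlier end-of-round memory states.

The following is Le Cam's two-point method [16] in this setting.

**Lemma 2.1:** *Let $\psi$ be a real function of one run with $E\psi=0$ and $|\psi|\le2$. If $\|E[\psi\mid\mathcal M]\|_2\le n^{-1/2}$ for every protocol, then $\mathcal R(n,S)\ge |E[G\psi]|/8$.*

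**Proof:** The laws $\nu_\pm=(1\pm\psi/4)U$ satisfy A1, and their gradients differ by $|E[G\psi]|/2$. Given the seed and the messages of earlier runs, the messages of a run have densities $1\pm h/4$ relative to their law under $U$, where $h=E[\psi\mid\mathcal M]$. The Kullback–Leibler divergence between these two laws is at most

$$E\frac{(h/2)^2}{1-h/4}\le\frac1{2n}.$$

By the chain rule and Pinsker's inequality, the two laws of the seed and all messages are within total variation distance $1/2$. Under one of them, the error is therefore at least $|E[G\psi]|/4$ with probability at least $1/4$. ■

## 3. A Switched System with Many Pending Control Actions

We use equations (18)–(20) of [6] with $a=0$ and $u=1$. The scalar state starts at $0$ and rises according to $\dot x=\lambda(t)$. When it reaches $\theta$ from below, a command is issued and the state continues to rise. When a command is delivered, the dynamics switch to $\dot x=-1+\lambda(t)$. When the state returns to $0$, they switch back. The sample cost is

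$$\mathcal L(\theta)=\int_0^T\big(c_0-x(\theta,t)+C_0\,\mathbf 1[x(\theta,t)\ge5]\big)\,dt,$$

with $c_0>5$ and $C_0>0$. The structural change from [6] is that timers keep running from one cycle to the next. The command that is delivered is thus an earlier one.

Fix $0<q<p$ with $p^2+q^2<1$, and set

$$\theta_0=2,\qquad \lambda_0=\frac q{1+q},\qquad\lambda_1=\frac qp,\qquad d_+=\frac2{\lambda_0}+\frac2{\lambda_1},\qquad d_-=\frac4{1-\lambda_0}.$$

The input $\lambda(t)\in[0,1)$ is deterministic and known. A *slot* has length $d_++d_-$. Within it, the input is $\lambda_0$ for $1/\lambda_0$ time units, then $\lambda_1$ for $2/\lambda_1$ time units, and then $\lambda_0$ again. Suppose that a command is delivered $d_+$ time units into the slot. The state then rises from $0$ to $4$, crossing $\theta_0$ at rate $\lambda_1$, and returns to $0$ at the end of the slot. We call this trajectory and its event times *nominal*.

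A *round* consists of $P$ slots followed by a pause of length 1. The descent in its last slot is modified: the input is $1-3/(d_--1)$ for the first $d_--1$ time units, and is $0$ during the final unit and the pause. The descent still lasts $d_-$. The horizon $T$ consists of $L$ rounds.

The delays are specified by permutations $\pi_1,\dots,\pi_L$ of $\{1,\dots,P\}$. Command $\pi_j(k)$ of round $j-1$ has a delay equal to the time from its nominal issue to the nominal delivery in slot $k$ of round $j$. The delays do not depend on $\theta$. The $P$ commands of round $0$ are pending at time $0$ and have fixed delivery times. Those of round $L$ arrive after $T$.

At each delivery, the estimator learns which command has arrived, and hence its delay. It does not see delays in advance. At $\theta_0$ the state follows the nominal trajectory, so round $j$ reveals exactly $\pi_j$, as required in Section 2.

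### 3.1. Infinitesimal Perturbation Analysis

Let $\mathbf 1$ be the vector of $P$ ones, $|v|$ the Euclidean norm, and $\langle v,v'\rangle=v^{\mathsf T}v'$. Define the permutation matrices by $(\Pi_jv)_k=v_{\pi_j(k)}$, and the shift $N$ by $(Nv)_1=0$ and $(Nv)_k=v_{k-1}$ for $k>1$. Put

$$f_r=p(-q)^{r-1},\qquad F=\sum_{r=1}^{P-1}f_rN^r,\qquad w=(d_++d_-)F^{\mathsf T}\mathbf 1-\frac{d_-}{\lambda_1}\mathbf 1 .$$

**Lemma 3.1:** *Let $z_j/\lambda_1$ be the vector of derivatives of the issue times in round $j$, with $z_0=0$. Then*

$$z_j=\mathbf 1+F\Pi_jz_{j-1},\qquad G=\sum_{j=1}^L\langle w,\Pi_jz_{j-1}\rangle. \tag{2}$$

**Proof:** For $\theta$ sufficiently close to $\theta_0$, issues, deliveries and returns to zero occur in their nominal order, and $x<5$. Each crossing of $\theta$ from below and each return to zero occurs at nonzero speed in an interval where $\lambda$ is constant. Hence the event times are affine in $\theta$ and $G$ exists.

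Write $x'=\partial x/\partial\theta$. Fix a round, put $y=\Pi_jz_{j-1}$, and let $x'=-\sigma_k$ during the ascent in slot $k$. The pause, or the initial condition, gives $\sigma_1=0$. The issue time has derivative $(1+\sigma_k)/\lambda_1$. The delivery time has derivative $y_k/\lambda_1$, since delays do not depend on $\theta$. During the descent, therefore, $x'=y_k/\lambda_1-\sigma_k$.

For $k<P$, the return to zero multiplies $x'$ by $-\lambda_0/(1-\lambda_0)=-q$. Thus

$$\sigma_{k+1}=py_k-q\sigma_k, \tag{3}$$

which gives $\sigma=Fy$. Finally, $G=-\int_0^Tx'\,dt$, and slot $k$ contributes $(d_++d_-)\sigma_k-d_-y_k/\lambda_1$. ■

We will use the orthogonal projections $Q_0=\mathbf 1\mathbf 1^{\mathsf T}/P$ and $Q_1=I-Q_0$, which commute with permutation matrices. The letters $c,C$ denote positive constants. They may depend on $p,q$ and on fixed auxiliary parameters, but not on $n$, $P$, $L$ or the length $\ell$ used below.

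The entries of $F\mathbf 1$ and $F^{\mathsf T}\mathbf 1$ are partial sums of $(f_r)$. They lie in $[0,p]$ and include both $0$ and $p$. Consequently,

$$\max_k|w_k|\le C,\qquad |Q_1w|\ge c,\qquad |Q_1F\mathbf 1|\ge c. \tag{4}$$

If $\Pi$ is a uniform permutation matrix and $Q_0v=0$, then for every vector $y$ and matrix $A$,

$$E\langle\Pi y,A\Pi v\rangle=\langle y,v\rangle\,\frac{\operatorname{tr}(AQ_1)}{P-1}. \tag{5}$$

Indeed, $E[\Pi v(\Pi y)^{\mathsf T}]$ commutes with all permutation matrices, is annihilated by $Q_0$, and has trace $\langle y,v\rangle$. It therefore equals $\langle y,v\rangle Q_1/(P-1)$.

### 3.2. Mean-Square Stability

We split $F$ into pieces $A_a$, indexed by *letters* $a$ with weights $\alpha_a$. Put $\vartheta=(1+2P^{-1/2})^{1/2}$. For $1\le r<P$, the pieces are as follows.

| $A_a$ | $\alpha_a$ |
|---|---|
| $f_rQ_1N^rQ_1$ | $\vartheta\lvert f_r\rvert$ |
| $f_rQ_1N^rQ_0$ | $\vartheta r^2\lvert f_r\rvert P^{-1/4}$ |
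| $f_rQ_0N^rQ_1$ | $\vartheta r^2\lvert f_r\rvert P^{-1/4}$ |
| $Q_0FQ_0$ (one letter) | $\vartheta p$ |

The right projection is the *input* of the letter and the left one is its *output*. The matrices $Q_1N^rQ_0$ and $Q_0N^rQ_1$ have operator norm at most $\sqrt{r/P}$, and $Q_0FQ_0$ has norm at most $p$. Thus $A_a$ has norm at most $\alpha_a$, and $\sum_aA_a=F$.

A *word* is a sequence $\mathbf a=(a_1,\dots,a_\ell)$, $\ell\ge0$, in which $a_1$ has input $Q_0$ and each later input equals the preceding output. For $\ell<j$, put

$$\alpha_{\mathbf a}=\prod_i\alpha_{a_i},\qquad V_{j,\mathbf a}=A_{a_\ell}\Pi_j\cdots A_{a_1}\Pi_{j-\ell+1}\mathbf 1 .$$

Set $V_{j,\mathbf a}=0$ for $\ell\ge j$. Sequences of letters that are not words give zero products, so (2) yields $z_j=\sum_{\mathbf a}V_{j,\mathbf a}$.

**Lemma 3.2:** *(i) For any set $\mathcal A$ of words of the same length,*

$$E\Big|\sum_{\mathbf a\in\mathcal A}V_{j,\mathbf a}\Big|^2\le P\sum_{\mathbf a\in\mathcal A}\alpha_{\mathbf a}^2 .$$

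*(ii) For each $\beta\in(s,2]$ there is $\kappa_\beta<1$ such that, for large $P$, the sum of $\alpha_{\mathbf a}^\beta$ over words of length $\ell$ is at most $\kappa_\beta^\ell$.*

*(iii) For large $P$, we have $E|F\Pi y|^2\le\kappa_2|y|^2$ for every $y$, and $\|G\|_2\le CPL$.*

**Proof:** We first show that, for any real vectors $y_a$,

$$E\Big|\sum_aA_a\Pi y_a\Big|^2\le\sum_a\alpha_a^2|y_a|^2. \tag{6}$$

For the letters in the first row of the table, write $v_r=f_rQ_1y_a$. By (5),

$$(P-1)\,E\Big|\sum_rN^r\Pi v_r\Big|^2=\sum_r(P-r)|v_r|^2-\frac1P\Big|\sum_rv_r\otimes N^r\mathbf 1\Big|^2\le(P-1)\sum_r|v_r|^2 .$$

Let $Y_i^2$ be the sum of $(\alpha_a/\vartheta)^2|y_a|^2$ over row $i$. The first row thus contributes at most $Y_1$ in $L^2$, and the fourth contributes at most $Y_4$. By Cauchy–Schwarz and $\sum r^{-3}<2$, rows $i=2,3$ contribute at most $(2P^{-1/2})^{1/2}Y_i$.

The first two rows together therefore have mean square at most $\vartheta^2(Y_1^2+Y_2^2)$. The last two have mean square at most $\vartheta^2(Y_3^2+Y_4^2)$. These two sums lie in orthogonal subspaces, which proves (6). Part (i) follows by induction on the length, grouping words by their last letter.

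For (ii), the sum of $\alpha_a^\beta$ over letters with a given input is at most

$$\vartheta^\beta\Big(\frac{p^\beta}{1-q^\beta}+CP^{-\beta/4}\Big).$$

By (1), its limit as $P\to\infty$ is less than 1.

For (iii), apply (6) with $y_a$ equal to the input projection of $y$. The resulting contraction and (2) give $E|z_j|^2\le CP$. Then (4) gives $\|G\|_2\le CPL$. ■

## 4. Gradient Estimation with Limited Memory

The lower bounds rest on statistics that are correlated with $G$ but are nearly invisible to every protocol.

### 4.1. Test Statistics

Let $\tilde N$ be the cyclic version of the shift $N$. Fix an integer $K$. For $g\in\mathbb C^K$ with $g_1=1$ and $|g_r|\le1$, put $H_g=\sum_{r=1}^Kg_r\tilde N^r$. This matrix preserves the set of vectors with zero sum.

Let $e$ and $e'$ be the unit vectors in the directions of $Q_1F\mathbf 1$ and $Q_1w$. For $0\le\ell\le L-3$, set $j_0=L-\ell-1$ and define

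$$v_0=e,\qquad v_i=H_g\Pi_{j_0+i}\,v_{i-1},\qquad \phi_g=\langle e',\Pi_Lv_\ell\rangle .$$

The following three lemmas are uniform in $g$, $\ell$ and $L$.

**Lemma 4.1:** *For $P>K$, we have $E\phi_g=0$ and*

$$E[G\phi_g]=\Gamma\Big(\sum_{r=1}^K\chi_rg_r\Big)^\ell,$$

*where $\Gamma\ge c/P$ and the real numbers $\chi_r=f_r+O(1/P)$ do not depend on $g$.*

**Proof:** Since $E\Pi_L=Q_0$, the statistic $\phi_g$ has mean zero given the first $L-1$ rounds. Only the last term of $G$ in (2) therefore contributes. By (5),

$$E[G\phi_g]=\frac{|Q_1w|}{P-1}E\langle z_{L-1},v_\ell\rangle .$$

Since $\langle\mathbf 1,v_i\rangle=0$, another application of (5) gives

$$E\langle z_{j_0+i},v_i\rangle=\frac{\operatorname{tr}(F^{\mathsf T}H_gQ_1)}{P-1}E\langle z_{j_0+i-1},v_{i-1}\rangle .$$

The multiplier is $\sum_r\chi_rg_r$, where

$$\chi_r=\frac{(P-r)f_r-\mathbf 1^{\mathsf T}F\mathbf 1/P}{P-1}.$$

Finally, $Ez_j=\mathbf 1+\bar z_{j-1}F\mathbf 1$, where $\bar z_j$ is the average entry of $Ez_j$. As $F\mathbf 1\ge0$, we have $\bar z_j\ge1$ for $j\ge1$. Since $j_0\ge2$, it follows that $E\langle z_{j_0},e\rangle\ge|Q_1F\mathbf 1|$. Now (4) gives $\Gamma\ge c/P$. ■

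**Lemma 4.2:** *For fixed $K$, $m\ge2$ and $\varepsilon>0$, and all large $P$, we have $\|\phi_g\|_m\le(e^\varepsilon|g|)^\ell$.*

**Proof:** Let $v$ be a complex unit vector with zero sum. The difference $|H_g\Pi v|^2-|g|^2$ is a sum of fewer than $K^2$ terms of the form

$$Y_d=\sum_kv_{\pi(k)}\overline{v_{\pi(k+d)}},\qquad 0<|d|<K,$$

with coefficients of modulus at most 1. Indices are taken modulo $P$.

Expand $E|Y_d|^2$ as a sum over $k,k'$. For at most $3P$ terms, the pairs $\{k,k+d\}$ and $\{k',k'+d\}$ overlap. By Cauchy–Schwarz, each such term has modulus at most $1/(P(P-1))$. Every other term equals

$$\frac{1}{P(P-1)(P-2)(P-3)}\sum_{i_1,\dots,i_4\text{ distinct}}v_{i_1}\bar v_{i_2}\bar v_{i_3}v_{i_4}.$$

Apply inclusion–exclusion over partitions of the four indices. Partitions containing a singleton contribute zero. The three pairings and the one-block partition, which has coefficient $-6$, bound the modulus of the sum by 9. Thus $E|Y_d|^2\le C/P$.

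Hence $|H_g\Pi v|$ is bounded by $K$ and tends to $|g|\ge1$ in probability, uniformly in $v$ and $g$. For large $P$, therefore, $E|H_g\Pi v|^m\le(e^\varepsilon|g|)^m$. Iterate this bound and use $|\phi_g|\le|v_\ell|$. ■

The next lemma is the central estimate. It shows that conditioning on the memory removes the factor $|g|^\ell$. We use the permanent inequality of Carlen, Lieb and Loss [4, Theorem 1.1]: for nonnegative functions $h_1,\dots,h_P$ on $\{1,\dots,P\}$ and a uniform permutation $\pi$,

$$E\prod_{k=1}^Ph_k(\pi(k))\le\prod_{k=1}^P\Big(\frac1P\sum_ih_k(i)^2\Big)^{1/2}. \tag{7}$$

**Lemma 4.3:** *For fixed $K$ and $\varepsilon>0$ there is $\delta>0$ such that, for all large $P$ and every protocol with $S\le\delta P$,*

$$\|E[\phi_g\mid\mathcal M]\|_2\le C\sqrt P\,e^{\varepsilon\ell}.$$

**Proof:** Choose an integer $m\ge3$ with $(K+1)^{1/m}\le e^\varepsilon$. For $b\ge1$, write $[v]_b=(P^{-1}\sum_k|v_k|^b)^{1/b}$.

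*1. A random permutation separates large entries.* For every $v$ and large $P$,

$$E[H_g\Pi v]_m^m\le E\Big(\sum_{r=1}^K|v_{\pi(r)}|\Big)^m\le K[v]_m^m+2K^m[v]_{m-1}^m. \tag{8}$$

To see the second inequality, expand the power. The $K$ pure terms give $K[v]_m^m$. For large $P$, sampling $K$ indices without replacement has density at most 2 relative to sampling with replacement. In a mixed term all exponents are at most $m-1$, so its mean is at most $2[v]_{m-1}^m$.

*2. A short message loses a spread-out vector.* Let $M$ be a function of $\pi$ with at most $2^{\delta P}$ values, and put $\bar\Pi=E[\Pi\mid M]$. We claim that for every $v$ with zero sum,

$$E[\bar\Pi v]_{m-1}^m\le\eta\,[v]_m^m,\qquad \eta=(4\delta^{1/4})^{1/(m-1)^2}. \tag{9}$$

Let $\rho$ be the law of $\pi$ given $M$, and $\rho_k$ the law of $\pi(k)$ given $M$. Write $\mathrm{KL}$ for divergence from the corresponding uniform law. Take $h_k=\sqrt{P\rho_k}$ in (7). Jensen's inequality gives

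$$\tfrac12\sum_k\mathrm{KL}(\rho_k)-\mathrm{KL}(\rho)\le\log\Big(\frac1{P!}\sum_\pi\prod_kh_k(\pi(k))\Big)\le0 .$$

The mean of $\mathrm{KL}(\rho)$ is the entropy of $M$, which is at most $\delta P$. Let $\bar t$ be the average over $k$ of the total variation distance from $\rho_k$ to the uniform law. Pinsker's inequality now gives $E\bar t\le\sqrt\delta$.

Normalize $[v]_m=1$. Since $v$ has zero sum,

$$(\bar\Pi v)_k=\sum_i(\rho_k(i)-1/P)v_i.$$

Split this sum according to whether $|v_i|\le\delta^{-1/4}$. For the larger entries, use $|v_i|\le\delta^{1/4}|v_i|^2$ and $\sum_k\rho_k(i)=1$. We obtain

$$[\bar\Pi v]_1\le2\delta^{-1/4}\bar t+2\delta^{1/4}[v]_2^2,$$

and hence $E[\bar\Pi v]_1\le4\delta^{1/4}$. Also $[\bar\Pi v]_m\le1$. Interpolation between the norms of orders 1 and $m$ yields

$$[\bar\Pi v]_{m-1}^m\le[\bar\Pi v]_{m-1}\le[\bar\Pi v]_1^{1/(m-1)^2}.$$

Taking expectations and using concavity proves (9).

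*3. Iteration.* The set of permutation sequences that produce given messages is a Cartesian product whose $j$th factor depends only on the first $j$ messages. This is the rectangle property of communication protocols [11]. Hence the permutations are independent given $\mathcal M$, and

$$\bar\Pi_j:=E[\Pi_j\mid\mathcal M]=E[\Pi_j\mid M_1,\dots,M_j].$$

Define $\mu_0=e$ and $\mu_i=H_g\bar\Pi_{j_0+i}\,\mu_{i-1}$. These vectors have zero sum, and $E[\phi_g\mid\mathcal M]=\langle e',\bar\Pi_L\mu_\ell\rangle$.

Put $a_i=E[\mu_i]_m^m$ and $b_i=E[\mu_i]_{m-1}^m$. Given the messages before round $j_0+i$, the vector $\mu_{i-1}$ is fixed and $\Pi_{j_0+i}$ is uniform. Jensen's inequality with (8), and then (9), give

$$a_i\le Ka_{i-1}+2K^mb_{i-1},\qquad b_i\le K^m\eta\,a_{i-1}.$$

Choose $\delta$ so that $2K^{2m}\eta\le1$. Then $a_i+2K^mb_i$ grows by a factor of at most $K+1$ at each step. Since $a_0,b_0\le1$, we get $a_\ell\le C(K+1)^\ell$. The result follows from $|E[\phi_g\mid\mathcal M]|\le|\mu_\ell|\le\sqrt P\,[\mu_\ell]_m$. ■

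### 4.2. Unbiasedness

By Lemma 3.2, the variance of IPA is at most $C(PL)^2$ for large $P$. With limited memory, the relevant quantity is instead

$$\Lambda=\sum_{r\ge1}|f_r|=\frac p{1-q},$$

which exceeds 1 exactly when $p+q>1$.

**Theorem 4.1:** *Suppose that $p+q>1$, and let $1<\Lambda_1<\Lambda$. There are $c,\delta>0$ such that the following holds for all large $P$, all $L\ge3$ and all $S\le\delta P$. Every $S$-bit estimator $\hat G$ based on one run, and unbiased for every law allowed by A1, satisfies*

$$\operatorname{Var}_U\hat G\ge cP^{-3}\Lambda_1^{2L}.$$

*Conversely, there is an estimator with $O(\log(PL))$ bits that is unbiased for every law and has variance at most $CP^2L^4\Lambda^{2L}$.*

**Proof:** Take $g_r=(-1)^{r-1}$ and $\ell=L-3$. As in the classical theory of unbiased estimation [9], we vary the law. For small $t>0$, the law $(1+t\phi_g)U$ satisfies A1. Unbiasedness under this law and under $U$ gives $E[\hat G\phi_g]=E[G\phi_g]$.

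Choose $\varepsilon>0$ with $\Lambda e^{-2\varepsilon}\ge\Lambda_1$, and then $K$ with $\sum_{r\le K}|f_r|>\Lambda e^{-\varepsilon}$. Apply Lemma 4.1, and Lemma 4.3 for each value of the seed. Since $\phi_g$ has mean zero, Cauchy–Schwarz gives

$$\frac cP(\Lambda e^{-\varepsilon})^\ell\le E[\hat G\phi_g]\le C\sqrt P\,e^{\varepsilon\ell}\,(\operatorname{Var}_U\hat G)^{1/2}.$$

This proves the lower bound.

For the converse we use path sampling [8, 12]. Choose uniformly a pair of rounds $1\le i<j\le L$ and a command of round $i$, and give that command weight $P\binom L2$. When the tracked command is delivered in slot $k$ of a round before $j$, draw $r$ with probability $|f_r|/\Lambda$. Multiply the weight by $\Lambda\operatorname{sign}f_r$ and track the command issued in slot $k+r$. If $k+r>P$, output zero. When the tracked command is delivered in slot $k$ of round $j$, output the weight times $w_k$.

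By (2), the conditional mean of the output given the permutations is $G$. Its modulus is at most $CPL^2\Lambda^L$. Only a fixed number of indices and a sign need to be stored. ■

### 4.3. Convergence Rates

A biased estimator can avoid this exponential growth by discarding long chains. We now determine how much that gains.

**Assumption A2:** *As $n\to\infty$, we have $P\to\infty$, $L/\log n\to\infty$ and $\log(PL)=o(\log n)$. The gains $p,q$ are fixed.*

For example, $P$ and $L$ may be of orders $(\log n)^4$ and $(\log n)^2$.

**Theorem 4.2:** *Under Assumptions A1–A2, $\mathcal R(n,S)\ge n^{-1/2-o(1)}$ for every $S$. If $p+q>1$, then for every $\gamma_1>1/s-1/2$ there is $\delta>0$ such that, for all large $n$,*

$$S\le\delta P\quad\Longrightarrow\quad\mathcal R(n,S)\ge n^{-\gamma_1}.$$

**Proof:** For the first statement, apply Lemma 2.1 to $\psi=n^{-1/2}\langle e',\Pi_Le\rangle$. Lemma 4.1 with $\ell=0$ gives $\mathcal R(n,S)\ge c/(P\sqrt n)$.

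Now let $p+q>1$, so that $s>1$. Fix $\varepsilon>0$ with $4\varepsilon<(s-1)\log(1/p)$, and choose $K$ with $1-q^{sK}\ge e^{-\varepsilon}$.

*1. Selecting chains of equal weight.* Let $\xi_1,\xi_2,\dots$ be independent, with

$$\Pr(\xi_i=k)=\frac{p^sq^{sk}}{1-q^{sK}},\qquad 0\le k<K.$$

This is a probability distribution by (1). By Chebyshev's inequality, for each $\ell\ge1$ there is an integer $R=\ell E\xi_1+O(\sqrt\ell)$ such that $\Pr(\xi_1+\dots+\xi_\ell=R)\ge c/\sqrt\ell$.

Let $\mathcal N$ be the number of sequences in $\{0,\dots,K-1\}^\ell$ with sum $R$, and put $W=p^\ell q^R$. Each such sequence has probability $W^s/(1-q^{sK})^\ell$. For large $\ell$, therefore,

$$\mathcal NW^s\ge e^{-2\varepsilon\ell},\qquad \log(1/W)=h\ell+O(\sqrt\ell), \tag{10}$$

where $h=\log(1/p)+E\xi_1\log(1/q)\ge\log(1/p)$.

Take $\ell=\lceil(\log n)/(sh)\rceil$. Then $W^{-s}=ne^{o(\ell)}$. By A2, $PL=e^{o(\ell)}$ and eventually $\ell\le L-3$. Fix also $m\ge2$ with $m\varepsilon>sh+4\varepsilon$, and take $\delta$ from Lemma 4.3.

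*2. Three estimates.* Put $g(\zeta)=(1,\zeta,\dots,\zeta^{K-1})$, and let $\phi$ be the coefficient of $\zeta^R$ in the polynomial $\phi_{g(\zeta)}$. It is real and has mean zero.

By Lemma 4.1, $E[G\phi]/\Gamma$ is a sum of $\mathcal N$ products. For large $P$, all of them have sign $(-1)^R$ and modulus at least $We^{-\varepsilon\ell}$. With (10), this gives, for large $n$,

$$|E[G\phi]|\ge W^{1-s}e^{-4\varepsilon\ell}. \tag{11}$$

Cauchy's coefficient formula on $|\zeta|=1$, Minkowski's inequality and Lemma 4.3 give, for every protocol,

$$\|E[\phi\mid\mathcal M]\|_2\le C\sqrt P\,e^{\varepsilon\ell}. \tag{12}$$

On the circle $|\zeta|=q^{s/2}$ we have $|g(\zeta)|^2\le(1-q^s)^{-1}=p^{-s}$. The same formula and Lemma 4.2 give

$$\|\phi\|_m\le q^{-sR/2}p^{-s\ell/2}e^{\varepsilon\ell}=W^{-s/2}e^{\varepsilon\ell}. \tag{13}$$

*3. Truncation.* Put $B=W^{-s/2}e^{2\varepsilon\ell}$, and let $\bar\phi$ be $\phi$ clipped to $[-B,B]$. By (13) and the choice of $m$, for large $n$,

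$$E(\phi-\bar\phi)^2\le B^{2-m}E|\phi|^m\le B^2e^{-m\varepsilon\ell}\le1 .$$

The function $\psi=(\bar\phi-E\bar\phi)/B$ therefore satisfies $E\psi=0$, $|\psi|\le2$ and $\|B\psi-\phi\|_2\le1$. By (12),

$$\|E[\psi\mid\mathcal M]\|_2\le\frac{C\sqrt P\,e^{\varepsilon\ell}+1}B=n^{-1/2}e^{-\varepsilon\ell+o(\ell)}\le n^{-1/2}.$$

By the choice of $\varepsilon$, the right side of (11) grows exponentially in $\ell$, whereas $\|G\|_2=e^{o(\ell)}$. Hence

$$|E[G\psi]|\ge\frac{|E[G\phi]|-\|G\|_2}B\ge\tfrac12W^{1-s/2}e^{-6\varepsilon\ell}.$$

Lemma 2.1 now yields

$$\mathcal R(n,S)\ge n^{-(1/s-1/2)-6\varepsilon/\log(1/p)-o(1)}.$$

Taking $\varepsilon$ small enough at the outset completes the proof. ■

Both exponents are attained.

**Theorem 4.3:** *Suppose that Assumptions A1–A2 hold and that $S\ge(\log n)^3$.*

*(i) If $S=o(P)$, then*

$$\mathcal R(n,S)=n^{-\min\{1/2,\;1/s-1/2\}+o(1)}.$$

*(ii) There is $C_1=C_1(p,q)$ such that, if $S\ge C_1P$, then $\mathcal R(n,S)=n^{-1/2+o(1)}$.*

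**Proof:** The lower bounds follow from Theorem 4.2, so it remains to construct the estimators.

*(i)* Fix $\beta$ with $\max\{1,s\}<\beta<2$, and put $t=n^{-1/\beta}$. By Section 3.2,

$$G=\sum_{j=1}^{L-1}\sum_{\mathbf a}X_{j,\mathbf a},\qquad X_{j,\mathbf a}=\langle w,\Pi_{j+1}V_{j,\mathbf a}\rangle,\qquad|X_{j,\mathbf a}|\le CP\alpha_{\mathbf a}.$$

Retain the words with $\alpha_{\mathbf a}\ge t$. Let $G_t$ be their contribution to $G$, and let $Z$ be their total weight. Lemma 3.2 gives

$$Z\le Ct^{1-\beta},\qquad\|G-G_t\|_2\le CPL\sum_{\ell\ge0}(t^{2-\beta}\kappa_\beta^\ell)^{1/2}\le CPL\,t^{1-\beta/2}.$$

Before each run, draw $j$ uniformly from $\{1,\dots,L-1\}$, and draw a retained word with probability $\alpha_{\mathbf a}/Z$. During the run, compute $(L-1)ZX_{j,\mathbf a}/\alpha_{\mathbf a}$. This quantity has mean $E_\nu G_t$ and modulus at most $CPLt^{1-\beta}$. Since $\nu\le2U$, its average over $n$ runs has root-mean-square error at most

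$$CPL\big(t^{1-\beta}n^{-1/2}+t^{1-\beta/2}\big)=2CPL\,n^{-(1/\beta-1/2)}. \tag{14}$$

We next count the memory. Assign shift $r=1$ to the letter $Q_0FQ_0$. Every letter satisfies both $\alpha_a\le\kappa_\beta^{1/\beta}<1$ and $\alpha_a\le Cr^2q^r$, and hence $\alpha_a\le e^{-cr}$. The shifts in a retained word therefore sum to $O(\log n)$.

Each intermediate vector in the product defining $V_{j,\mathbf a}$ is thus constant outside $O(\log n)$ exceptional coordinates. Indeed, permutations and the two projections create no new exceptional coordinates, and $N^r$ creates at most $r$. The estimator stores the word, the constant, and the exceptional positions and values. During each round, it records the slots in which the exceptional commands arrive.

All the matrices involved have norm at most 1, and the final multiplier is polynomial in $n$. So $O(\log n)$ bits per number make the numerical error at most $1/n$. The total memory, including the running sum, is $O(\log^2n)$. Letting $\beta$ decrease to $\max\{1,s\}$ in (14) proves (i).

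*(ii)* We run IPA with unbiased random rounding, a standard device also used in gradient compression [1]. Fix $\eta>0$ with $\sqrt{\kappa_2}+\eta/(1-q)<1$, and set $\hat z_0=0$. Before round $j$, choose the integer power of two $\Delta_j$ such that

$$\Delta_j\le\eta\,(1+|\hat z_{j-1}|^2/P)^{1/2}<2\Delta_j .$$

Run (3) with $y=\Pi_j\hat z_{j-1}$, rounding each new value without bias to an adjacent point of $\Delta_j\mathbb Z$. Call the result $\hat\sigma$, and put $\hat z_j=\mathbf 1+\hat\sigma$. Then

$$\hat z_j=\mathbf 1+F\Pi_j\hat z_{j-1}+u_j,\qquad|u_j|\le\frac{\sqrt P\,\Delta_j}{1-q},$$

where $u_j$ has mean zero given all the permutations and the roundings of earlier rounds.

Lemma 3.2(iii), Minkowski's inequality and the choice of $\eta$ give $E|\hat z_j|^2\le CP$. Hence $\sum_j\langle w,\Pi_j\hat z_{j-1}\rangle$ has conditional mean $G$ given the permutations. Its second moment is at most $C(PL)^2$ under every $\nu\le2U$. Its average over $n$ runs therefore has error at most $CPL/\sqrt n$.

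Finally, $|\hat\sigma|\le\Lambda|\hat z_{j-1}|+|u_j|\le C\sqrt P\,\Delta_j$. The integers $\hat\sigma_k/\Delta_j$ thus have absolute values summing to $O(P)$, and a signed unary code stores them in $O(P)$ bits. Only the arrays of two consecutive rounds are needed. The exponent of $\Delta_j$ is $O(L)$. A floating-point running sum with $O(\log n)$ bits adds at most $1/n$ to the root-mean-square error. The memory is therefore $CP+O(\log n)$, which is at most $S$ for large $n$ if $C_1=2C$. ■

## 5. Conclusions

The treatment of induced events in [6] keeps one sensitivity per pending timer. In our example, with $p+q>1$ and under the hypotheses of Theorem 4.3, memory proportional to the number of pending timers is necessary and sufficient for error $n^{-1/2+o(1)}$. With sublinear memory, the exponent falls to exactly $1/s-1/2$. This happens although the state is scalar, the sensitivities are mean-square stable, and all induced events are of the simplest kind, with delays independent of the parameter.

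The result is a worst-case statement. The input and the delays are matched to $\theta_0$, and the estimator may not experiment with other parameter values. The delays are dependent, and Assumption A1 allows dependence across rounds. The factors $n^{o(1)}$ also absorb powers of $P$ and $L$. We have not determined what happens for independent delays, or how the exponent varies with the number of bits per command between the two regimes.

## References

1. Alistarh D, Grubic D, Li J, Tomioka R, Vojnovic M. QSGD: Communication-efficient SGD via gradient quantization and encoding. In *Adv Neural Inf Process Syst*, 2017.
2. Benzing F, Gauy MM, Mujika A, Martinsson A, Steger A. Optimal Kronecker-sum approximation of real time recurrent learning. In *Proc Intl Conf Machine Learning*, 2019.
3. Berg T, Ordentlich O, Shayevitz O. Statistical inference with limited memory: A survey. arXiv:2312.15225.
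4. Carlen E, Lieb EH, Loss M. An inequality of Hadamard type for permanents. *Methods Appl Anal*, 2006; 13(1). arXiv:math/0508096.
5. Cassandras CG. The event-driven paradigm for control, communication and optimization. *J Control Decision*, 2014; 1(1): 3–17.
6. Cassandras CG, Wardi Y, Panayiotou CG, Yao C. Perturbation analysis and optimization of stochastic hybrid systems. *Eur J Control*, 2010; 16(6): 642–661.
7. Dagan Y, Shamir O. Detecting correlations with little memory and communication. In *Proc Conf Learning Theory*, 2018.
8. Forsythe GE, Leibler RA. Matrix inversion by a Monte Carlo method. *Math Tables Other Aids Comput*, 1950; 4: 127–129.
9. Halmos PR. The theory of unbiased estimation. *Ann Math Statist*, 1946; 17: 34–43.
10. Kebarighotbi A, Cassandras CG. Timeout control in distributed systems using perturbation analysis. In *Proc 50th IEEE Conf Decision Control and European Control Conf*, 2011.
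11. Kushilevitz E, Nisan N. *Communication Complexity*. Cambridge University Press, 1997.
12. Oktay D, McGreivy N, Aduol J, Beatson A, Adams RP. Randomized automatic differentiation. In *Proc Intl Conf Learning Representations*, 2021. arXiv:2007.10412.
13. Raz R. Fast learning requires good memory: A time-space lower bound for parity learning. In *Proc IEEE Symp Foundations Comput Sci*, 2016.
14. Sharan V, Sidford A, Valiant G. Memory-sample tradeoffs for linear regression with small error. In *Proc ACM Symp Theory Comput*, 2019. arXiv:1904.08544.
15. Tallec C, Ollivier Y. Unbiased online recurrent optimization. In *Proc Intl Conf Learning Representations*, 2018.
16. Tsybakov AB. *Introduction to Nonparametric Estimation*. Springer, 2009.
17. Wardi Y, Adams R, Melamed B. A unified approach to infinitesimal perturbation analysis in stochastic flow models: the single-stage case. *IEEE Trans Autom Control*, 2010; 55(1): 89–103.
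18. Wardi Y, Cassandras CG. Approximate IPA: Trading unbiasedness for simplicity. arXiv:1308.0717, 2013.
19. Wardi Y, Riley G. Infinitesimal perturbation analysis in networks of stochastic flow models: General framework and case study of tandem networks with flow control. *Discrete Event Dynamic Syst*, 2010; 20(2): 275–305.
20. Zhu Y, Lafferty J. Distributed nonparametric regression under communication constraints. In *Proc Intl Conf Machine Learning*, 2018. arXiv:1803.01302.
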